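# A short proof of the optimal consumer decisions in a two-period peak time rebate program

Claude

*Autonomous unpublished manuscript*

## Abstract

Vuelvas and Ruiz gave a closed form for the consumption with which a rational user sets his baseline in a two-period Peak Time Rebate (PTR) program. They assume a saturating quadratic utility, uniform additive uncertainty, a user who is always called, and bounds on the saturation level. A short proof is given here under the same assumptions. Above the user's ordinary consumption, the probability of earning the rebate is concave in the baseline. One scalar equation with a unique root therefore replaces the three cases of the original analysis and the comparison of their local maxima.

The closed form is printed as an expectation over the shock of the baseline period, but it is derived with that shock set to its mean. It is proved here in the sense in which it is derived, and also as a median. As an expectation it is false in general; a counterexample and conditions for its validity are given.

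## 1. Introduction

Demand response (DR) programs reward users for lowering their load when the grid is stressed. In a PTR program, the System Operator (SO) pays for each unit of energy saved with respect to a baseline. Since the baseline is computed from past consumption, a user can raise it on purpose. This weakness is discussed in [2, 3].

In [1], following the conference paper [4], Vuelvas and Ruiz quantify the effect for two periods. Their main result, Theorems 4.4–4.6, is a closed form for the consumption in the baseline period. The proof divides the parameters into three cases and the expected payoff into ten pieces. Karush–Kuhn–Tucker conditions are then solved piece by piece and the local maxima are compared. This is carried out for the first case and outlined for the other two.

Later work treats related models. In [5], a Markov decision process with concave utility is studied. Theorem 9 of that paper gives a threshold rule for the event period, of which Theorem 3.1 below is the quadratic case. For the baseline periods, [5] notes the lack of concavity and turns to structural and numerical results. In [6, 7], the inflation of self-reported baselines is computed under contracts with penalties. In [7] the reward is linear, so the problem is convex and a first-order condition suffices. No other proof of the closed form of [1] is known to the author.

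The tools used below are standard: the derivative of an expected positive part, familiar from inventory theory [8], and the uniqueness of the positive fixed point of a concave map (see, e.g., [9]). Both are proved where they are needed. The contributions are the following.

- The three theorems of [1] are obtained from one argument, which also covers nonzero shocks in the baseline period. The payoff need not be concave, but the *probability of participation* is concave on the relevant range. No piece of the expected payoff is integrated, no multipliers are used, and the closed form requires no comparison of local maxima.
- The meaning of the closed form is settled. Under the hypotheses of [1], it is the decision at zero shock, which is what the proof in [1] computes, and it is a median of the decision. It is not always the mean, so the statement as literally printed has to be corrected.

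Section 2 gives the setting and Section 3 states the results. Section 4 contains numerical examples, including the counterexample, and Section 5 concludes. The whole proof of the closed form is in Appendices A and B. Appendix C concerns only the median and the mean.

## 2. Setting

The model is that of [1]. In each of the periods $t-1$ and $t$, the user observes a shock $\theta$ and then buys an amount $q\in[0,q_{max}]$ at the retail price $p>0$. The shocks $\theta_{t-1}$ and $\theta_t$ are independent and uniform on $[-w,w]$. The number $w>0$ is denoted by $\overline\theta=-\underline\theta$ in [1].

### 2.1. Utility function

**Definition 2.1.** Let $\gamma>0$, $c=p/\gamma$ and $q^*=\bar q+\theta$. For a constant $k$, the utility is

$$
G(q-\theta)=\begin{cases}k+p(q-q^*)-\frac{\gamma}{2}(q-q^*)^2, & q\le q^*+c,\\[2pt] k+\frac{p^2}{2\gamma}, & q>q^*+c.\end{cases}
$$

The payoff without rebate is $U(q,\theta)=G(q-\theta)-pq$.

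Both branches are described by

$$
\frac{\partial U}{\partial q}=-\gamma\min\{q-q^*,\,c\}. \tag{1}
$$

Thus $q^*$ is the ordinary consumption. As in Definition 2.3 of [1], it is taken to be feasible, that is, $[\bar q-w,\bar q+w]\subset[0,q_{max}]$.

### 2.2. Rebate

**Definition 2.2.** The baseline is $b=q_{t-1}$. A called user who consumes $q$ in period $t$ receives $p_2(b-q)^+$, where $p_2$ is the rebate price and $z^+=\max\{z,0\}$.

Without a call, or with $p_2=0$, there is no rebate and (1) shows that $q^*$ is optimal. From now on $p_2>0$ and, as in [1], the SO always calls the user. The following abbreviations are used:

$$
a=\frac{p_2}{\gamma},\qquad x=\bar q+\theta_t,\qquad y=\bar q+\theta_{t-1}.
$$

## 3. Problem formulation for two periods

The stages are numbered backward in time. In the first stage, $b$ and $\theta_t$ are known, and the decision $q_t^o$ attains

$$
V(b,\theta_t)=\max_{0\le q\le q_{max}}\ \big[U(q,\theta_t)+p_2(b-q)^+\big]. \tag{2}
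$$

In the second stage, only $\theta_{t-1}$ is known, and the decision $q_{t-1}^o(\theta_{t-1})$ solves

$$
\max_{0\le b\le q_{max}} J(b),\qquad J(b)=U(b,\theta_{t-1})+E\,[V(b,\theta_t)]. \tag{3}
$$

These formulas define $V$ and $J$ for every $b\ge0$.

### 3.1. First-stage stochastic programming

Let

$$
\sigma(b)=\begin{cases}\sqrt{2ab}, & 0\le b\le a/2,\\ b+a/2, & b\ge a/2.\end{cases}
$$

The line is tangent to the square root at $b=a/2$. Hence $\sigma$ is an increasing concave bijection of $[0,\infty)$, and $b<\sigma(b)\le b+a/2$ for $b>0$.

**Theorem 3.1.** *For every $b\ge0$, an optimal decision in (2) is*

$$
q_t^o=\begin{cases}x, & x>\sigma(b),\\ (x-a)^+, & x\le\sigma(b),\end{cases}
$$

*and the optimal payoff is*

$$
V(b,\theta_t)=U(x,\theta_t)+p_2\big(b-\sigma^{-1}(x)\big)^+. \tag{4}
$$

The proof is in Appendix A. For $b\ge a/2$, the decisions $x$, $x-a$ and $0$ are the strategies A, B and C of Theorem 4.1 in [1], with the same ranges. For $b<a/2$, the square root corrects that theorem, which prescribes zero consumption whenever $x\le a$. For instance, at $b=0$ no rebate can be earned and the user should consume $x$.

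### 3.2. Second-stage stochastic programming

By Theorem 3.1, the probability of participation with baseline $b$ is

$$
S(b)=P\big(x\le\sigma(b)\big),
$$

which is continuous and nondecreasing. Define also

$$
s=\begin{cases}1, & \theta_{t-1}\ge w-\frac32a,\\[4pt] \dfrac{\theta_{t-1}+w+a/2}{2w-a}, & \theta_{t-1}< w-\frac32a.\end{cases} \tag{5}
$$

The second row occurs only if $a<\frac43w$, and then $0<s<1$. The next result assumes $y>0$, which excludes at most the single realization $\theta_{t-1}=-w$.

**Theorem 3.2.** *Let $y>0$. The equation*

$$
\beta=y+aS(\beta) \tag{6}
$$

*has exactly one solution $\beta\ge0$, and the following hold.*

1. *If $p_2<p$, the unique solution of (3) is $\min\{\beta,q_{max}\}$.*
2. *If $p_2\ge p$, the better of $\min\{\beta,q_{max}\}$ and $q_{max}$ solves (3). If also $S(\beta)=1$, then $q_{max}$ is a solution, and it is the only one when $p_2>p$.*
3. *Always $\beta\le y+as$. If $y+as\ge a/2$, then $\beta=y+as$ and $S(\beta)=s$.*

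In equation (6), the inflation of the baseline is $p_2/\gamma$ times the probability of being paid. At zero shock it gives the main result.

**Theorem 3.3 (the closed form of [1]).** *Assume*

$$
\bar q+w-\frac{p_2}{2\gamma}<\bar q+\frac p\gamma\le q_{max}. \tag{7}
$$

*For $\theta_{t-1}=0$, problem (3) is solved by*

$$
Q=\begin{cases}\bar q-\dfrac{p_2}{2\gamma}+\dfrac{2p_2w}{2w\gamma-p_2}, & p_2<\frac23w\gamma,\\[8pt] \bar q+\dfrac{p_2}{\gamma}, & \frac23w\gamma\le p_2<p,\\[8pt] q_{max}, & p_2\ge p.\end{cases}
$$

*The solution is unique if $p_2\ne p$.*

Both theorems are proved in Appendix B. Theorems 4.4, 4.5 and 4.6 of [1] are the restrictions of this formula to $a<\bar q-w$, to $\bar q-w\le a<\bar q+w$ and to $a\ge\bar q+w$. The first inequality in (7) appears in their statements. The second is assumed in the discussion that follows them and in Appendix B of [1].

In [1], $Q$ is denoted by $E[q^o_{t-1}(\theta_{t-1})]$, and it is obtained by replacing $\theta_{t-1}$ with its mean in the optimality conditions. Since the decision need not be affine in the shock, the two quantities can differ. They are related as follows.

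**Corollary 3.4.** *Assume (7), and resolve ties in (3) in favor of the largest consumption. Then $Q$ is a median of $q^o_{t-1}$, and $E[q^o_{t-1}]\le Q$. Moreover:*

1. *For $p_2\ge p$, equality holds if $a\ge\frac43w$.*
2. *For $0<p_2<p$, equality holds if and only if $a\ge\frac43w$ and $\bar q+w+a\le q_{max}$.*

The proof is in Appendix C.

## 4. Numerical examples

The parameters are those of Section 5.1 of [1], in dollars and kWh: $p=0.26$, $\gamma=0.05$, $\bar q=8$, $w=2$ and $q_{max}=20$. Condition (7) holds for every incentive.

| $p_2$ | $a$ | $Q$ | $E[q^o_{t-1}]$ |
|---|---|---|---|
| 0.10 | 2 | 10 | 9.875 |
| 0.15 | 3 | 11 | 11 |
| 0.26 | 5.2 | 20 | 20 |
| 0.45 | 9 | 20 | 20 |

*Table 1: Closed form and mean consumption in the baseline period.*

The last three incentives are those tabulated in [1]. They satisfy the equality conditions of Corollary 3.4, and the values agree with the ones reported there.

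The first row satisfies the hypotheses of Theorem 4.4 of [1] and refutes its literal reading. Here Theorem 3.2 gives

$$
q^o_{t-1}(\theta)=\min\{10+\theta,\ 11+2\theta\},
$$

so that

$$
E[q^o_{t-1}]=10-\frac14\int_{-2}^{-1}(-1-\theta)\,d\theta=10-\frac18<Q.
$$

## 5. Conclusions

For two periods, saturating quadratic utility and uniform shocks, the choice of baseline by a user who is always called is governed by equation (6). Concavity of the participation probability makes its root unique. At zero shock, the root lies where the participation threshold $\sigma$ is linear. This explains why the three cases of [1] lead to the same formula. Under (7), that formula is a median of the user's decision and an upper bound for its mean.

## Appendix A. Proof of Theorem 3.1

The objective in (2) is the larger of $U(q,\theta_t)$ and $U(q,\theta_t)+p_2(b-q)$. It therefore suffices to maximize each function over the whole interval and keep the better one. By (1), the first is maximized at $x$ and the second at $(x-a)^+$. The second maximum minus the first equals

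$$
\begin{cases}-\frac\gamma2a^2+p_2(b-x+a)=p_2\big(b-(x-\frac a2)\big), & x\ge a,\\[4pt] -\frac\gamma2x^2+p_2b=p_2\big(b-\frac{x^2}{2a}\big), & x\le a.\end{cases}
$$

In both rows this is $p_2\big(b-\sigma^{-1}(x)\big)$, which gives the decision rule and (4). ∎

## Appendix B. Proof of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** Since $\big(b-\sigma^{-1}(x)\big)^+=\int_0^b\mathbf 1\{x\le\sigma(z)\}\,dz$, taking expectations in (4) gives

$$
E[V(b,\theta_t)]=E[U(x,\theta_t)]+p_2\int_0^bS(z)\,dz.
$$

Put $g(b)=y+aS(b)-b$. Then, by (1),

$$
J'(b)/\gamma=aS(b)-\min\{b-y,\,c\}=\max\{g(b),\ aS(b)-c\}. \tag{8}
$$

For $b\ge y$ one has $\sigma(b)>y\ge\bar q-w$. On this range,

$$
S(b)=\min\Big\{1,\ \frac{\sigma(b)-\bar q+w}{2w}\Big\} \tag{9}
$$

is therefore positive and concave. Thus $g$ is positive on $[0,y]$ and concave on $[y,\infty)$, while $g(y+a)\le0$. Let $\beta$ be its first zero. Concavity and $g(y)>0=g(\beta)$ force $g<0$ beyond $\beta$, so $\beta$ is the only solution of (6). It follows from (8) that

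$$
J'(b)>0\ \text{ for } b<\beta,\qquad J'(b)\text{ has the sign of }p_2S(b)-p\ \text{ for } b>\beta.
$$

If $p_2<p$, this sign is negative, which proves part 1. In general the sign is nondecreasing in $b$, so on any closed interval starting at $\beta$ the maximum of $J$ is attained at an endpoint. If $S(\beta)=1$, the sign is that of $p_2-p$ throughout. This proves part 2.

Finally, (9) and $\sigma(b)\le b+a/2$ give

$$
S(y+as)\le\min\Big\{1,\ \frac{\theta_{t-1}+as+a/2+w}{2w}\Big\}=s,
$$

where the last step follows from (5). Equality holds if $y+as\ge a/2$. Hence $g(y+as)\le0$, with equality in that case, which proves part 3. ∎

**Proof of Theorem 3.3.** At $\theta_{t-1}=0$ one has $y=\bar q>0$, and (5) gives $s>\frac12$. Part 3 of Theorem 3.2 then yields $S(\beta)=s$ and

$$
\beta=\bar q+as=\begin{cases}\bar q-\dfrac a2+\dfrac{2aw}{2w-a}, & a<\frac23w,\\[6pt] \bar q+a, & a\ge\frac23w.\end{cases}
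$$

If $p_2<p$, then $\beta<\bar q+c\le q_{max}$, and part 1 applies. If $p_2\ge p$, then (7) gives $a\ge c>w-a/2$. Hence $a>\frac23w$ and $s=1$, and part 2 applies. ∎

## Appendix C. Proof of Corollary 3.4

Let $p_2\ge p$, so that $q^o_{t-1}\le q_{max}=Q$. By Theorem 3.2, equality holds whenever $s=1$ and $y>0$. Since $a>\frac23w$, this includes all $\theta_{t-1}\ge0$, so $Q$ is a median. If $a\ge\frac43w$, it includes almost every realization.

Let $p_2<p$. The function $g$ increases with $y$, and hence so does its zero $\beta$. Thus $q^o_{t-1}=\min\{\beta,q_{max}\}$ is nondecreasing in $\theta_{t-1}$, and its value $Q$ at zero is a median. For the mean, recall that $q^o_{t-1}\le y+as$.

- If $a<\frac23w$, then $q^o_{t-1}\le y+a\,\frac{\theta_{t-1}+w+a/2}{2w-a}$, and this bound has mean $Q$. The inequality is strict for $\theta_{t-1}>w-\frac32a$, so $E[q^o_{t-1}]<Q$.
- If $a\ge\frac23w$, then $q^o_{t-1}\le y+a$, and this bound has mean $Q$. It is attained exactly when $s=1$ and $y+a\le q_{max}$. This happens almost surely if and only if $a\ge\frac43w$ and $\bar q+w+a\le q_{max}$. ∎
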